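# The cost of independence in knockoff-assisted variable selection: a sharp threshold for the residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knockoff-assisted methods of Sarkar and Tang (2022) and Biswas and Ramdas (2026) take weights from one stage and $p$-values from another. If the noise variance is known, the null $p$-values are independent of one another and of the weights. We ask what this independence costs when the variance is unknown. Suppose that at most $k=o(m)$ of the $m$ covariates are relevant and that $n-m\gg\log(m/k)$. For the weighted Benjamini–Hochberg method at level $\alpha$, the cost is asymptotically
$$4\log(1/\alpha)\,\frac{k}{\log\log(m/k)}$$
residual degrees of freedom. Above this threshold, an explicit algorithm gives exactly independent $p$-values and attains the known-variance power on every design. Below it, no construction does so, even for orthogonal designs. Bounded weights raise the cost by at least a factor of order $\log(m/k)$. We also bound the number of discoveries of every exact knockoff filter in terms of $n-m$.

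**Keywords:** Multiple testing; False discovery rate; Knockoffs; Weighted $p$-values; Unknown variance.

**MSC (2020):** 62J15; 62J05; 62C20.

## 1 Introduction

Consider the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),\tag{1.1}$$
with a fixed $n\times m$ design of rank $m$, unknown $\sigma$, and $\nu=n-m\ge1$ residual degrees of freedom. We test $H_j:\beta_j=0$, $j=1,\dots,m$, subject to control of the false discovery rate (FDR). Write $\Sigma=X^\top X$, $\hat\beta$ for the least squares estimator, $\mathcal N$ for the set of true nulls and $\mathcal S$ for its complement.

For $n\ge2m$, Barber and Candès (2015) build a knockoff design from a positive diagonal matrix $D\preceq2\Sigma$. Sarkar and Tang (2022) use it to form two independent estimators of $\beta$, the second being $\hat\beta^{(2)}\sim N_m(\beta,2\sigma^2D^{-1})$. Biswas and Ramdas (2026) pass the $p$-values of the first estimator through a bounded calibrator. The results serve as weights for the $p$-values $P^{(2)}$ of the second in the Benjamini–Hochberg (BH) method. For known $\sigma$, the two stages have the following property.

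**Definition 1.1.** Let a statistic $A$ and a vector $P\in[0,1]^m$ be computed from $Y$ and auxiliary randomness. The pair $(A,P)$ is *exact* if, for every $(\beta,\sigma)$, the variables $(P_j)_{j\in\mathcal N}$ are i.i.d. uniform and independent of $(A,(P_j)_{j\in\mathcal S})$.

Given an exact pair, the analyst may learn weights from $A$ in any way and then use any theorem for independent $p$-values. Estimating $\sigma$ destroys exactness twice. For $n<2m$, the missing knockoff noise is simulated at an estimated scale. For $n>2m$, all the $p$-values share one estimate $\hat\sigma$. Accordingly, both papers establish only asymptotic control for their adaptive methods.

The dependence also affects the non-adaptive method. Take $m=1$, $\beta=0$, and $\hat\sigma$ independent of the two estimators. The Bonferroni–BH method rejects when both $p$-values are at most $\sqrt\alpha$. Given $\hat\sigma$, these two events are independent and have a common probability $q(\hat\sigma)$, which is non-constant with mean $\sqrt\alpha$. The FDR is therefore $E\{q(\hat\sigma)^2\}>\alpha$. So the finite-sample claims in Theorem 1 of Sarkar and Tang and Theorem 3.1 of Biswas and Ramdas do not hold as stated, and we do not use them.

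Our question is the following. *When $\sigma$ is unknown, how many residual degrees of freedom does an exact pair need in order to retain the known-variance power?* The knockoff construction suggests one per covariate, and screening suggests one per relevant covariate. A vanishing fraction of the latter turns out to suffice.

**Contributions of the paper.**

- We construct an exact pair for every design with $\nu\ge6$. The adaptive weighted BH method applied to it controls the FDR in finite samples.
- We find the sharp threshold for $\nu$, including its constant, at which weighted BH attains the known-variance power for sparse signals. The lower bound covers all exact pairs, including nonlinear and randomized ones.
- We prove a finite-sample information bound that also covers the adaptive method and the knockoff filter, and we show that bounded weights cannot reach the threshold.

Section 2 reviews the related methods and defines the power benchmark. Section 3 gives the construction, Section 4 the lower bounds, and Section 5 some remarks. All proofs are in Appendix A.

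## 2 Review of related methods

### 2.1 General procedures

Fix $\alpha,\lambda\in(0,1)$. By *weights* we mean functions $W_j\ge0$ of $A$ with $\sum_jW_j\le m$. A hypothesis with weight zero is never rejected.

The *weighted BH method* (Genovese et al., 2006) finds the largest $r$ for which at least $r$ indices satisfy
$$P_j\le W_j\,\alpha r/m,$$
and rejects those hypotheses. The *adaptive weighted BH method* is Method 3 of Biswas and Ramdas (2026); see also Ramdas et al. (2019). It replaces this cutoff by $W_j\min\{\lambda,\alpha r/(m\hat\delta_0)\}$, where
$$\hat\delta_0=\frac{\max_jW_j+\sum_jW_j\,\mathbb I(P_j>\lambda)}{m(1-\lambda)}.$$
Both methods have FDR at most $\alpha$ when the weights are fixed and the null $p$-values are i.i.d. uniform and independent of the others. Conditioning on $A$ extends this to every exact pair. We write $\mathcal R$ for the rejection set and $R=|\mathcal R|$.

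### 2.2 Knockoff-filter and knockoff-assisted procedures

A knockoff statistic has null signs that are fair coins, given all the magnitudes and the non-null signs. It yields an exact pair: let $A$ be the magnitudes, and draw $P_j$ uniformly from $(0,1/2)$, $(1/2,1)$ or $(0,1)$ according as the statistic is positive, negative or zero.

The standard construction needs $\nu\ge m$. Li and Fithian (2021) describe it as adding whitening noise to $\hat\beta$, at a cost in degrees of freedom equal to the rank of that noise. The closest work to ours is Freestone et al. (2026). They screen with a perturbed response and build knockoffs for the $K$ retained variables, which needs $\nu\ge K+2$.

Two other approaches do without joint independence. Fithian and Lei (2022) control the FDR by calibrating one hypothesis at a time. Sengupta and Janson (2026) construct weights, each of which is independent of its own $p$-value. We know of no earlier lower bound on $\nu$ for general exact pairs.

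To define the benchmark, put
$$\mu=(D/2)^{1/2}\beta,\qquad b=(D/2)^{1/2}\hat\beta,\qquad G=(D/2)^{1/2}\Sigma^{-1}(D/2)^{1/2}.$$
Then $b\sim N_m(\mu,\sigma^2G)$ and $0\prec G\preceq I$. For $|\mathcal S|\le k$, *power* means $E|\mathcal R\cap\mathcal S|/k$. Our limits are taken with $k\to\infty$ and $m/k\to\infty$, and we write
$$z=\sqrt{2\log(m/k)},\qquad \kappa=\lim\frac{\nu\log\log(m/k)}{k}\in[0,\infty].$$
For $\rho\in(0,1]$, define
$$v_j^2=G_{jj}+\rho^2(1-G_{jj}),\qquad \Pi_\rho=\frac1k\sum_{j\in\mathcal S}\Phi\Big(\frac{|\mu_j|}{\sigma v_j}-z\Big).$$

The benchmark is $\Pi_1$. With known $\sigma$, rejecting when $P_j^{(2)}\le Ck/m$ has power $\Pi_1+o(1)$ for every fixed $C>0$. This is the order of the BH cutoff when the weights are of constant order and $R$ is of order $k$. For $\Sigma=I$ and $D=2I$, the benchmark corresponds to the sharp minimax testing boundary of Abraham et al. (2024).

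## 3 Proposed method

The algorithm first screens the hypotheses and then conditions on enough information to make the retained coordinates independent. Three of its tools are standard:

- selection after adding noise (Tian and Taylor, 2018; Leiner et al., 2025);
- conditioning on the selection event and signs (Lee et al., 2016);
- thinning of a gamma variable (Neufeld et al., 2024).

The new device is Step 3. It removes the unknown variance from the interactions among $K$ coordinates while spending far fewer than $K$ degrees of freedom.

Below, $M=(I-G)^{1/2}$, and $\xi,\xi',\xi''$ are independent standard normal vectors of dimensions $m,K,K$. We write $x_+^a=x^a\,\mathbb I(x>0)$.

---

**Algorithm 1: An exact pair with unknown variance**

**Input:** $Y,X,D$, a cutoff $c>0$, a number $\rho\in(0,1]$, and positive integers $\nu_0,n_1,\nu_2$ with $\nu_0+(2n_1+2)+\nu_2=\nu$.

1. Project the residual on three fixed orthogonal subspaces of dimensions $\nu_0$, $2n_1+2$ and $\nu_2$. Call the sums of squares $\mathrm{RSS}_0,\mathrm{RSS}_1,\mathrm{RSS}_2$. Set $\hat\sigma^2=\mathrm{RSS}_0/\nu_0$ and $s=\rho\hat\sigma$.

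2. Set $Z=b+sM\xi$, $J=\{j:|Z_j|>c\hat\sigma v_j\}$, $K=|J|$, and $\psi_j=\operatorname{sign}(Z_j)$ for $j\in J$. Stop if $K=0$.

3. Set
$$L=(I-G_{JJ})^{1/2},\qquad \tau=\hat\sigma\sqrt{n_1/K},\qquad y=\tau L\xi',\qquad q=\mathrm{RSS}_1-\|y\|^2.$$
Stop if $q\le0$. Otherwise draw $(g_l,\zeta_l)\in\mathbb R^K\times\mathbb R$, $l=1,\dots,n_1$, independently from the standard normal density multiplied by $(g^\top y+\sqrt q\,\zeta)^2/\mathrm{RSS}_1$.

4. Set
$$\Omega=s^{-2}L^2+\tau^{-2}I+q^{-1}L\Big(\sum_lg_lg_l^\top\Big)L,\qquad\Lambda=\lambda_{\max}(\Omega),\qquad B=b_J+Ly,$$
$$\Gamma=s^{-1}(M\xi)_J+\tau^{-1}\xi'-q^{-1/2}L\sum_lg_l\zeta_l+(\Lambda I-\Omega)^{1/2}\xi''.$$

5. Set $d=\min(1,\nu_2/K)$. Multiply $\mathrm{RSS}_2$ by an independent Dirichlet vector with $K$ parameters $d/2$ and, if it is positive, a last parameter $(\nu_2-Kd)/2$. Call the first $K$ pieces $C_j$, $j\in J$.

6. For $j\in J$, set $P_j=\int_0^\infty f_j\big/\int_{-\infty}^\infty f_j$, where
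$$f_j(x)=(C_j-2\psi_jB_jx-x^2)_+^{d/2-1}\,e^{-\psi_j\Gamma_jx-\Lambda x^2/2}\;\mathbb I(|Z_j|+x>c\hat\sigma v_j).$$

**Output:** For $j\in J$, return $P_j$ and $W_j=m/K$. For $j\notin J$, and for every $j$ if the algorithm stopped, return an independent uniform $P_j$ and $W_j=0$.

---

The draw in Step 3 is elementary. Its component along the unit vector $(y,\sqrt q)/\sqrt{\mathrm{RSS}_1}$ is a $\chi_3$ variable with a random sign, and its other components are standard normal.

It remains to specify $A$. If the algorithm stops, $A$ records only that fact. Otherwise put $u=G^{-1}b$ and
$$A_1=Mu-s\xi,\qquad A_2=u_J-\tau\xi',\qquad A_3=(\Lambda I-\Omega)^{1/2}u_J-\xi'',$$
$$w_l=g_l^\top y+\sqrt q\,\zeta_l,\qquad T_j=B_j^2+C_j.$$
Then
$$A=\big(\hat\sigma,\,J,\,\psi,\,u_{J^c},\,A_1,\,A_2,\,A_3,\,q,\,(g_l,w_l)_{l\le n_1},\,(T_j)_{j\in J}\big).$$

**Theorem 3.1.** *For every design and every admissible input, Algorithm 1 yields an exact pair. Hence both methods of Section 2.1 control the FDR at level $\alpha$ in finite samples, with any weights computed from $A$.*

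For the power result, assume $\nu/z^2\to\infty$ and choose
$$\epsilon=\max\{(z^2/\nu)^{1/4},\,k^{-1/2},\,1/\log z\},\qquad c=z+\epsilon,\qquad \nu_0=\lceil\epsilon\nu\rceil,\qquad n_1=\lceil\epsilon\min(\nu,k)\rceil.\tag{3.1}$$

**Theorem 3.2.** *Fix $\rho\in(0,1]$. Suppose that $\nu/z^2\to\infty$ and $\kappa>0$, and use (3.1). The following hold uniformly over $X$, $D$, $\sigma$, and $\beta$ with $|\mathcal S|\le k$.*

*(a) $E|J\cap\mathcal S|/k=\Pi_\rho+o(1)$ and $|J\setminus\mathcal S|=o_P(k)$.*

*(b) For every $a>e^{-\kappa/4}$, all but $o_P(k)$ of the indices $j\in J$ have $P_j\le a$.*

*(c) Weighted BH has power $\Pi_\rho+o(1)$ if $\kappa>4\log(1/\alpha)$. Adaptive weighted BH has power $\Pi_\rho+o(1)$ if $\kappa>4\log(1/\lambda)$.*

**Remark 1.** The rate has a simple explanation. A retained statistic has size at least of order $z$. Lowering it by a constant moves a sum of squares of at least that order into $C_j$, which has about $\nu/k$ degrees of freedom. Such configurations outweigh the observed one under the null by a factor of at least about $z^{\nu/(2k)}\approx e^{\kappa/4}$.

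**Remark 2.** We always have $\Pi_\rho\ge\Pi_1$. As $\rho$ decreases, $\sigma v_j$ approaches the least squares standard error $\sigma\sqrt{G_{jj}}$. The algorithm can therefore also recover power that is lost in forming $\hat\beta^{(2)}$.

## 4 Limits of exact pairs

**An information bound:** Let $\mathcal U$ be the uniform law on $[0,1]$ and KL the Kullback–Leibler divergence. The divergence in the next theorem measures the total evidence that $P$ carries beyond $A$.

**Theorem 4.1.** *Let $(A,P)$ be any exact pair and let $\gamma>0$. Suppose that either*

*(i) $X$ is arbitrary and $\beta\sim N_m(0,\gamma^2\sigma^2\Sigma^{-1})$, or*

*(ii) $\Sigma=I$, and the $\beta_j$ are i.i.d. $N(0,\gamma^2\sigma^2)$ on a fixed set and zero elsewhere.*

*Then, after averaging over $\beta$,*
$$\mathrm{KL}\big(\mathcal L(A,P)\,\big\|\,\mathcal L(A)\otimes\mathcal U^m\big)\le\frac\nu2\log(1+\gamma^2).\tag{4.1}$$
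*Consequently, both methods of Section 2.1 with any weights, and the knockoff+ filter with any knockoff statistic, satisfy*
$$E(R)\le C_{\alpha,\lambda}\{1+\nu\log(1+\gamma^2)\}.$$

By (i), an exact knockoff filter needs $\nu$ of order $m$ to discover a fixed fraction of dense signals of bounded strength. This holds for every design.

For sparse signals, apply (ii) with a set of size $k$, $D=2I$ and $\gamma=z\log z$. The benchmark then tends to one in probability, while the average power is at most $C_{\alpha,\lambda}\kappa+o(1)$. Together with Theorem 3.2, this shows that $k/\log\log(m/k)$ is the correct order for the adaptive method.

**The sharp constant:** Theorem 4.1 uses signals far above $z$. The hardest signals lie close to $z$. Define
$$h_\alpha(x)=x\log\frac1\alpha+(1-x)\log\frac{1-x}{1-\alpha x},\qquad 0\le x\le1.$$
This is the divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(\alpha x)$. It is convex and increases strictly from $0$ to $\log(1/\alpha)$.

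**Theorem 4.2.** *Let $\Sigma=I$ and $D=2I$. For any sequence of exact pairs and weights, there is a sequence of vectors $\beta$ with $|\mathcal S|\le k$ and $\Pi_1\to1$ along which weighted BH has the following properties.*

*(a) If $\kappa$ exists, every limit point $x$ of the power satisfies $h_\alpha(x)\le\kappa/4$.*

*(b) If the weights are bounded by a fixed constant, the limit superior of the power is at most*
$$\limsup\frac{\nu\log\log(m/k)}{4k\log(m/k)}.$$

Theorems 3.2(c) and 4.2(a) answer the question of Section 1.

**Corollary 4.3.** *Suppose that $\nu/\log(m/k)\to\infty$. If $\kappa>4\log(1/\alpha)$, there are exact pairs and weights for which weighted BH has power at least $\Pi_1-o(1)$, uniformly over $X$, $D$, $\sigma$ and $k$-sparse $\beta$. If $\kappa<4\log(1/\alpha)$, there are none.*

**Bounded weights:** Biswas and Ramdas (2026) recommend bounded calibrators for their stability. Theorem 4.2(b) shows that bounded weights have a price once exactness is required. They need at least $(4+o(1))\,k\log(m/k)/\log\log(m/k)$ degrees of freedom to attain the benchmark. At the threshold of Corollary 4.3, their worst-case power tends to zero. The weights of Algorithm 1 are of order at least $m/k$.

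## 5 Remarks

The tuning (3.1) uses $k$. A wrong value can reduce power but cannot affect exactness. We have not treated adaptation to unknown $k$.

Since $\log\log(m/k)$ grows very slowly, the constant in Corollary 4.3 is not a finite-sample prescription, and we report no numerical study. The practical conclusion is that the required residual dimension is governed by $k$ rather than $m$.

The lower bounds concern procedures that rest on an exact pair, with normalized weights and fixed $\alpha$ and $\lambda$. They do not restrict FDR control in general. In particular, they do not cover conditional calibration, or unnormalized $e$-values that can produce rejections on their own.

Corollary 4.3 is a worst-case statement, so particular designs may need less. The sharp constant for the adaptive method and the exact order for bounded weights remain open.

## Appendix A

We begin with a version of the classical completeness argument for similar tests. It extends exactness to certain laws outside model (1.1).

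**Lemma A.1.** *Let $(A,P)$ be exact and let $\mathcal I\subseteq\{1,\dots,m\}$. Suppose that $Y$ has a law $\mathbb Q$ whose Lebesgue density is a function of $T=(X_{\mathcal I^c}^\top Y,\|Y\|^2)$. Then, under $\mathbb Q$, the entries of $P_{\mathcal I}$ are i.i.d. uniform and independent of $(A,P_{\mathcal I^c})$.*

*Proof.* The submodel $\beta_{\mathcal I}=0$ is a full-rank exponential family, so $T$ is complete and sufficient in it. Take bounded functions $F_1,F_2$ with $\int F_1\,d\mathcal U^{\mathcal I}=0$. The conditional expectation $E\{F_1(P_{\mathcal I})F_2(A,P_{\mathcal I^c})\mid T\}$ is free of the parameters. By exactness it has mean zero throughout the submodel, so it vanishes almost surely. The density of $\mathbb Q$ relative to $N_n(0,I)$ is a function of $T$. Hence $E_{\mathbb Q}(F_1F_2)=0$, which is the claim. ∎

### Proof of Theorem 3.1

If the algorithm stops, there is nothing to prove. Otherwise put $t=\sigma^{-2}$. We compute the conditional density of $u_J$ given $A$. With $A$ fixed,
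$$Z=u-MA_1,\qquad y=L(u_J-A_2),\qquad B=(Gu)_J+Ly$$
are affine functions of $u_J$. The Jacobians of $Z_J$ and $B$ are both the identity, the latter because $G_{JJ}+L^2=I$.

We list the factors of the joint density that involve $u_J$, in the order in which the variables are generated.

- The vector $u\sim N_m(G^{-1}\mu,\sigma^2G^{-1})$ contributes $\exp(t\mu^\top u-t\,u^\top Gu/2)$.
- The variable $A_1$ and the selection event contribute
$$\exp\{-\|Mu-A_1\|^2/(2s^2)\}\prod_{j\in J}\mathbb I(\psi_jZ_j>c\hat\sigma v_j).$$
- The variable $A_2$ contributes $\exp\{-\|u_J-A_2\|^2/(2\tau^2)\}$.
- Since $\mathrm{RSS}_1\sim\sigma^2\chi^2_{2n_1+2}$, the variable $q$ contributes $(q+\|y\|^2)^{n_1}\exp(-t\|y\|^2/2)$.
- Each pair $(g_l,w_l)$ contributes $(q+\|y\|^2)^{-1}\exp\{-(w_l-g_l^\top y)^2/(2q)\}$.
- The matrix $\Omega$ is a function of $A$, and $A_3$ contributes $\exp\{-\|(\Lambda I-\Omega)^{1/2}u_J-A_3\|^2/2\}$.
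- Given all the preceding variables, the $C_j$ are i.i.d. $\sigma^2\chi^2_d$. So each $T_j$ contributes $(T_j-B_j^2)_+^{d/2-1}\exp(tB_j^2/2)$.

The powers of $q+\|y\|^2$ cancel. The quadratic terms that carry $t$ add up to
$$-\frac t2\big(u^\top Gu+\|y\|^2-\|B\|^2\big).$$
The bracket has gradient $2(Gu)_J+2Ly-2B=0$ in $u_J$, so it is constant given $A$.

Write the remaining Gaussian factors as $e^{-F(u_J)}$. Since $(M^2)_{JJ}=L^2$, the Hessian of $F$ is $\Omega+(\Lambda I-\Omega)=\Lambda I$. Thus $F$ is a sum of functions $F_j(u_j)$ of single coordinates. Direct differentiation shows that its gradient at the observed point is $\Gamma$.

The conditional density of $u_J$ is therefore proportional to
$$\prod_{j\in J}e^{t\mu_ju_j}\,(T_j-B_j^2)_+^{d/2-1}\,e^{-F_j(u_j)}\,\mathbb I(\psi_jZ_j>c\hat\sigma v_j),$$
and the $j$th factor involves only $u_j$. So the $u_j$, $j\in J$, are conditionally independent.

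If $\mu_j=0$, the $j$th factor is free of the parameters. Evaluated at the observed $u_j$ plus $\psi_jx$, it is proportional to $f_j(x)$. Hence $P_j$ is the continuous null conditional survival function of $\psi_ju_j$ at its observed value. It is a function of $(A,u_j)$, and it is uniform given $A$ when $\mu_j=0$. The $p$-values outside $J$ are independent uniforms by construction. ∎

### Proof of Theorem 3.2

It suffices to consider an arbitrary sequence of designs and parameters. By scale equivariance, take $\sigma=1$. Put $\ell=\log z$. From (3.1) and $\kappa>0$,
$$\epsilon\to0,\qquad z\nu_0^{-1/2}\le\epsilon^{3/2},\qquad n_1\to\infty,\qquad n_1\le k,\qquad k/n_1=O(\ell^2),\qquad\nu_2/\nu\to1.$$

*Part (a).* Given $\hat\sigma$, the variable $Z_j$ is normal with mean $\mu_j$ and a standard deviation $\tilde v_j$ lying between $v_j$ and $\hat\sigma v_j$. Since $\hat\sigma=1+O_P(\nu_0^{-1/2})$, we have
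$$c\hat\sigma v_j/\tilde v_j=z+\epsilon+o_P(\epsilon)$$
uniformly in $j$. With probability tending to one, the conditional mean of $|J\setminus\mathcal S|$ is therefore at most $2m\{1-\Phi(z)\}\le k/z$. Likewise,
$$\Pr(j\in J\mid\hat\sigma)=\Phi(|\mu_j|/v_j-z)+o_P(1)$$
uniformly over $j\in\mathcal S$. This proves (a), and gives $K\le k+o_P(k)$.

*Part (b).* Fix $\delta>0$. If $K<\delta k$, there are fewer than $\delta k$ exceptions. Since $\delta$ is arbitrary, we may work on the event $\delta k\le K\le2k$.

We have $\|y\|^2\le\tau^2\|\xi'\|^2=n_1\{1+o_P(1)\}$ and $\mathrm{RSS}_1=2n_1\{1+o_P(1)\}$. So $q\ge n_1/2$ with probability tending to one.

Let $\Xi$ be the $(K+1)\times n_1$ matrix with columns $(g_l,\zeta_l)$. After a rotation, it is a standard Gaussian matrix with one row replaced by signed $\chi_3$ variables. Its operator norm therefore satisfies $\|\Xi\|^2=O_P(K+n_1)=O_P(k)$. As $\|L\|\le1$,
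$$\Lambda\le s^{-2}+\tau^{-2}+\|\Xi\|^2/q=O_P(\ell^2),\qquad q^{-1}\Big\|\sum_lg_l\zeta_l\Big\|^2\le\|\Xi\|^4/q=O_P(\ell^2k).$$
Also $E\|(M\xi)_{\mathcal S}\|^2\le k$, because $\mathcal S$ is fixed and $M^2\preceq I$. Using $B-Z_J=Ly-s(M\xi)_J$, we obtain
$$\sum_{j\in J\cap\mathcal S}\Gamma_j^2=O_P(\ell^2k),\qquad\sum_{j\in J\cap\mathcal S}(B_j-Z_j)^2=O_P(k),\qquad\sum_{j\in J}C_j=O_P(k).$$

Let $h=\ell^{-3}$. Given $\hat\sigma\ge1/2$, each $Z_j$ has a density bounded by $1/\rho$. Thus only $O_P(hk)$ indices $j\in\mathcal S$ have $|Z_j|$ within $h$ of the cutoff. By these bounds and (a), all but $o_P(k)$ indices $j\in J$ satisfy
$$|\Gamma_j|\le\ell^2,\qquad \bar B:=\psi_jB_j\ge\rho z/2,\qquad C_j\le\ell,\qquad|Z_j|>c\hat\sigma v_j+h.$$
Moreover, $\Lambda\le\ell^3$ with probability tending to one.

Fix such an index. The function $r(x)=C_j-2\bar Bx-x^2$ has its positive root at some $x_0\le C_j/(2\bar B)$, and $x_0\le h$ for large $z$. On $[-h,x_0]$, the following hold uniformly:

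- the indicator in $f_j$ equals one;
- the exponential factor in $f_j$ is $1+o(1)$;
- $|r'(x)|=2\bar B\{1+o(1)\}$.

Also $r(-h)\ge\bar Bh$. Restrict the denominator of $P_j$ to $[-h,x_0]$ and change variables from $x$ to $r$. This gives
$$P_j\le\{1+o(1)\}\Big(\frac{C_j}{\bar Bh}\Big)^{d/2}\le\{1+o(1)\}\Big(\frac{2\ell^4}{\rho z}\Big)^{d/2}=\{1+o(1)\}\,e^{-\{1-o(1)\}d\ell/2}.$$
Finally, $d\ell\ge\min[\ell,\{1-o_P(1)\}\nu\ell/k]$ and $\nu\ell/k\to\kappa/2$. This proves (b).

*Part (c).* Work again on $K\ge\delta k$. For weighted BH, choose $a\in(e^{-\kappa/4},\alpha)$. By (b), $r=K-o_P(k)$ retained $p$-values are at most $a$. Their cutoff $\alpha r/K$ exceeds $a$ with probability tending to one, so all of them are rejected.

For the adaptive method, apply (b) with $a=\lambda$. Then $\hat\delta_0=o_P(1)$, and the cutoff $\min\{\lambda m/K,\alpha r/(K\hat\delta_0)\}$ is at least $\lambda$ with probability tending to one.

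In both cases $|\mathcal R\cap\mathcal S|=|J\cap\mathcal S|-o_P(k)$. Both counts are at most $k$, so (a) completes the proof. ∎

### Proof of Theorem 4.1

Take $\sigma=1$ and let $\mathbb P$ be the law of $Y$ after averaging over $\beta$. In both cases $Y$ is centred Gaussian, with variance $1+\gamma^2$ on the span of $X_{\mathcal S}$ and variance one on its orthogonal complement.

Let $\mathbb Q$ be the same law with the variance on the $\nu$-dimensional residual space raised to $1+\gamma^2$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac\nu2\Big\{\log(1+\gamma^2)-\frac{\gamma^2}{1+\gamma^2}\Big\}.$$
Lemma A.1 applies to $\mathbb Q$ with $\mathcal I=\mathcal S$. By data processing and the chain rule,
$$\mathrm{KL}\big(\mathcal L(A,P)\,\big\|\,\mathcal L(A,P_{\mathcal N})\otimes\mathcal U^{\mathcal S}\big)\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$
Exactness gives $\mathcal L(A,P_{\mathcal N})=\mathcal L(A)\otimes\mathcal U^{\mathcal N}$, which proves (4.1).

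For the last claim we use the entropy inequality
$$E_1(F)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log E_0(e^F).\tag{A.1}$$
Taking $F$ to be a small multiple of $R$, it suffices to show that $R$ has an exponential tail, with constants depending only on $\alpha$ and $\lambda$, when all the $P_j$ are i.i.d. uniform given $A$.

*Weighted BH.* The event $R=r$ requires $r$ successes among independent trials of total mean at most $\alpha r$. Its probability is at most $(\alpha e^{1-\alpha})^r$.

*Adaptive weighted BH.* We may assume that at least $r$ weights are positive. Choose $\theta_r$ so that the numbers $p_j=\min(1,\theta_rW_j)$ sum to $\sqrt\alpha\,r$. Suppose that $R=r$.

- If $\alpha r/(m\hat\delta_0)\le\theta_r$, then $\sum_j\mathbb I(P_j\le p_j)\ge r$. This sum has mean $\sqrt\alpha\,r$.
- Otherwise, $\sum_jp_j\mathbb I(P_j>\lambda)\le\theta_rm(1-\lambda)\hat\delta_0\le\alpha(1-\lambda)r$. This sum has mean $\sqrt\alpha(1-\lambda)r$.

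Both sums have independent terms in $[0,1]$, so Chernoff's inequality gives the required tail.

*Knockoff+ filter.* Order the statistics by decreasing magnitude. If $R\ge r$, then for some $i\ge r$ at least $i/(1+\alpha)$ of the first $i$ signs are positive. Hoeffding's inequality and a sum over $i$ finish the proof. ∎

### Proof of Theorem 4.2

Take $\sigma=1$ and rotate so that $Y=(b,e)\in\mathbb R^m\times\mathbb R^\nu$. Put $\ell=\log z$ and $\eta^2=z\ell$, and let $\varphi$ be the standard normal density. We compare a sparse prior with a law to which Lemma A.1 applies.

*Step 1: the two laws.* Include each index in a set $\mathcal S'$ independently with probability $\pi$. Draw $\tilde\mu_j\sim N(0,\eta^2-1)$ independently on $\mathcal S'$, and put $\tilde\mu_j=0$ elsewhere. Define
$$\mathcal S=\{j:|\tilde\mu_j|>z+\sqrt\ell\},\qquad\mu_j=\tilde\mu_j\,\mathbb I(j\in\mathcal S).$$
Choose $\pi$ so that $E|\mathcal S|=k-k^{3/4}$. The Gaussian tail estimate gives $m\pi=ke^{o(z)}$, so $\pi\to0$.

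The event $\mathcal G=\{k-2k^{3/4}\le|\mathcal S|\le k\}$ has probability tending to one, and $\Pi_1\to1$ uniformly on it. It therefore suffices to bound the power averaged over this prior on $\mathcal G$.

Under $\mathbb Q$, let $b\sim N_m(\tilde\mu,I)$ and, independently, $e\sim N_\nu(0,\eta^2I)$. Given $\mathcal S'$, the vector $(b_{\mathcal S'},e)$ is $N(0,\eta^2I)$ and is independent of the remaining coordinates. By Lemma A.1,
$$P_{\mathcal S'}\text{ is i.i.d. uniform given }(A,\mathcal S')\text{ under }\mathbb Q.\tag{A.2}$$

Let $f$ be the sub-density of $b_j$ on the event $j\in\mathcal S'\setminus\mathcal S$ under $\mathbb Q$, and put
$$\omega=\frac{f}{(1-\pi)\varphi}.$$
Under $\mathbb Q$, given $(\mu,b)$, each $j\notin\mathcal S$ belongs to $\mathcal S'$ independently with probability $\omega(b_j)/\{1+\omega(b_j)\}$.

Under $\mathbb P$, draw $\mu$ as above, then $b\sim N_m(\mu,I)$ and $e\sim N_\nu(0,I)$. This is model (1.1) with a prior. Generate $\mathcal S'$ from $(\mu,b)$ by the same rule as under $\mathbb Q$, independently of $(A,P)$ given $(\mu,Y)$.

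*Step 2: the divergence.* We first establish
$$\sup_{|x|\le z-1}\omega(x)\le e^{-z+o(z)},\qquad m\int_{|x|>z-1}f=o(k).\tag{A.3}$$
The first bound follows from $f\le\pi=e^{-z^2/2+o(z)}$.

For the second, let
$$a_1=\Pr\{|N(0,\eta^2)|>z-1\},\qquad a_2=\Pr\{|N(0,\eta^2-1)|>z+\sqrt\ell\}.$$
The two standardized cutoffs tend to infinity and their squares differ by $O(\ell^{-1/2})$. So $a_1/a_2\to1$ by Mills' ratio. An index in $\mathcal S$ has $|b_j|>z-1$ with probability at least $\Phi(\sqrt\ell)$. Since $m\pi a_2\le k$,
$$m\int_{|x|>z-1}f\le m\pi\{a_1-\Phi(\sqrt\ell)\,a_2\}=o(k).$$

The laws $\mathbb P$ and $\mathbb Q$ of $(\mu,Y,\mathcal S',A,P)$ differ only in the distributions of $e$ and of the $b_j$ with $j\notin\mathcal S$. Under $\mathbb Q$, such a $b_j$ has density $\varphi(1+\omega)/(1+\int\varphi\omega)$. The divergence of $\varphi$ from this density is
$$\log\Big(1+\int\varphi\omega\Big)-\int\varphi\log(1+\omega)\le\int\varphi\{\omega-\log(1+\omega)\}\le\int\varphi\min(\omega,\omega^2).$$
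Split the last integral at $|x|=z-1$. By (A.3), $m$ times this integral is at most $m\pi e^{-z+o(z)}+o(k)=o(k)$. Adding the contribution of $e$ gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac\nu2\log\eta^2+o(k)=\frac{1+o(1)}4\,\nu\log\log(m/k)+o(k).\tag{A.4}$$

*Step 3: the cutoffs under $\mathbb P$.* Put
$$p_j(r)=\min(1,\alpha rW_j/m),\qquad \bar w=\frac1m\sum_{j\in\mathcal S}W_j,\qquad T=|\mathcal R\cap\mathcal S|.$$
Given $(\mu,A)$, the null $p$-values are i.i.d. uniform. By Bernstein's inequality and a union bound, with probability tending to one,
$$\#\{j\notin\mathcal S:P_j\le p_j(r)\}\le\alpha(1-\bar w)r+(r\vee k)^{2/3}\quad\text{for all }r.$$
On this event and $\mathcal G$, we have $R\le T+\alpha(1-\bar w)R+(R\vee k)^{2/3}$ and $T\le k$. Hence $R\le r_0:=\lceil2k/(1-\alpha)\rceil$ for large $k$. Since $\bar w\le1-\alpha(1-\bar w)$, we also get $\bar wR\le T+o(k)$. Therefore
$$\sum_{j\in\mathcal S}p_j(R)\le\alpha T+o(k).\tag{A.5}$$

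The rule that generates $\mathcal S'$, together with (A.3), gives
$$E\sum_{j\in\mathcal S'\setminus\mathcal S}p_j(r_0)\le e^{-z+o(z)}\,\alpha r_0+m\int_{|x|>z-1}\varphi\omega=o(k).\tag{A.6}$$

*Step 4: change of measure.* For $\theta\ge0$, define
$$\mathcal E=\frac1{r_0+1}\sum_{r=0}^{r_0}\ \prod_{j\in\mathcal S'}\frac{\exp[\theta\,\mathbb I\{P_j\le p_j(r)\}]}{1+(e^\theta-1)p_j(r)}.$$
By (A.2), $E_{\mathbb Q}(\mathcal E)=1$. So (A.1) gives $E_{\mathbb P}(\log\mathcal E)\le\mathrm{KL}(\mathbb P\|\mathbb Q)$. The term $r=0$ shows that $\log\mathcal E\ge-\log(r_0+1)=-o(k)$ always.

For (a), we may assume $\kappa<\infty$. Fix $\theta$ and keep only the term $r=R$. Apply concavity of the logarithm and (A.5) on $\mathcal S$, and apply (A.6) on $\mathcal S'\setminus\mathcal S$. With probability tending to one,
$$k^{-1}\log\mathcal E\ge\Psi_\theta(T/k)-o(1),\qquad\Psi_\theta(x)=\theta x-\log\{1+(e^\theta-1)\alpha x\}.$$
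The function $\Psi_\theta$ is bounded and convex on $[0,1]$. By Jensen's inequality and (A.4), every limit point $x$ of $E(T\mid\mathcal G)/k$ satisfies $\Psi_\theta(x)\le\kappa/4$. Taking the supremum over $\theta\ge0$ gives $h_\alpha(x)\le\kappa/4$.

For (b), take $\theta=\log(m/k)-z$. Bounded weights give $p_j(r_0)=O(k/m)$. By Step 3 and (A.3), $R\le r_0$ with probability tending to one, and $E|\mathcal S'|\le k+m\pi/(1-\pi)=ke^{o(z)}$. Hence
$$e^\theta\sum_{j\in\mathcal S'}p_j(r_0)=o_P(k),$$
and $\log\mathcal E\ge\theta T-o(k)$ with probability tending to one. Thus
$$\theta\,\{E(T\mid\mathcal G)-o(k)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+o(k).$$
Since $\theta\sim\log(m/k)$, the bound in (b) follows from (A.4).

Finally, for each $m$, choose a coefficient vector in $\mathcal G$ whose power is at most the average $E(T\mid\mathcal G)/k$. As $h_\alpha$ is increasing, this sequence satisfies both (a) and (b). ∎
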